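\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{observation}[proposition]{Observation}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\sched}{\textsf{PC-Scheduling}}
\newcommand{\capa}{\textsf{PC-Capacity}}
\newcommand{\wcapa}{\textsf{PC-Weighted-Capacity}}
\newcommand{\greedy}{\textsf{Greedy}}
\newcommand{\ha}{\hat{a}}

\begin{document}

\title{A Short Proof for Wireless Scheduling with Mean Power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit link scheduling in the physical (SINR) model when transmission
powers can be chosen freely, with no upper limit. Halld\'orsson proved that in
fading metrics the mean power assignment yields an
$O(\log n\cdot\log\log\Delta)$-approximation for scheduling, capacity and
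weighted capacity. Here $n$ counts the links and $\Delta$ is the largest ratio
of two link lengths.

We give a short, self-contained proof. The links that are longer than a given
link fall into $O(\log\log\Delta)$ bands, each extending from a length to
roughly its square, and a whole band is handled by a single comparison with
its nearest member. The only geometric fact used is the triangle inequality.

The proof therefore works in every metric space, for every fixed positive
path-loss exponent and SINR threshold. It also recovers the known sharper
ratio $O(\log\log\Delta)$ for unweighted capacity, and the known ratios for
bidirectional links.
\end{abstract}

\section{Introduction}

How much does a wireless network lose if each sender sets its power without
regard to the other links? In the physical model, a transmission succeeds when
its signal is sufficiently stronger than the noise and the combined
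interference. The best choice of powers depends on all the links that transmit
together. An \emph{oblivious} assignment, in contrast, is a function of link
length alone.

Three problems are commonly used to measure the loss. Call a set of links
feasible if some choice of powers lets all of them succeed at once. Given $n$
links, {\sched} asks for a partition into as few feasible sets as possible,
{\capa} for a largest feasible subset, and {\wcapa} for a heaviest feasible
subset under given non-negative weights.

The main theorem of Halld\'orsson \cite{H10} states that all three are
$O(\log n\cdot\log\log\Delta)$-approximable in \emph{fading metrics}, that is,
when the path-loss exponent $\alpha$ exceeds the doubling dimension. His
algorithms use the oblivious \emph{mean} power assignment, while the optimum
may use any powers. Our aim is to prove this theorem with as little machinery
as we can.

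\subsection{Our Contributions}

We prove the theorem for all three problems, with deterministic algorithms
that use mean power (Theorem~\ref{thm:main}). As in \cite{H10}, powers are
unbounded, and $\alpha$ and the SINR threshold $\beta$ are constants. The
metric is arbitrary, and $\alpha$ and $\beta$ need only be positive. The
approximation ratios are not new; the contribution is the proof.

The main point is the choice of length classes. Earlier analyses of mean power
group links whose lengths agree within a factor of two. There can be
$\log\Delta$ such groups, and further arguments are needed to show that most
of them matter little. We observe that much wider classes are just as easy to
handle. Under mean power, the lengths of two links enter their interaction
only through their geometric mean. Seen from a link of length $1$, any link of
length between $t$ and $4t^2$ thus acts at a scale of at most $2t$. But links
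of length at least $t$ that transmit together are already spread out at that
scale. Each such band contributes a constant, and there are
$O(\log\log\Delta)$ bands.

The whole proof consists of this estimate (Lemmas~\ref{lem:band}
and~\ref{lem:bands}), an averaging step that makes ``spread out'' precise
(Lemma~\ref{lem:half}), and a standard greedy analysis
(Proposition~\ref{prop:greedy}). No outside result is invoked. In particular,
we need no packing bound, signal strengthening, conflict graph or local-ratio
algorithm, and we do not treat long and short links, or strong and weak
interferers, separately.

\subsection{Related Work}

Mean power was analyzed for bidirectional links by Fangh\"anel et
al.~\cite{FKRV09}. The proof in \cite{H10} models links of nearly equal length
by unit-disc graphs, counts the much longer links that interact noticeably
with a given link, and solves graph problems on $O(\log n)$ parts of the
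input. Tonoyan \cite{T10} gave a related analysis. It is also shown in
\cite{H10} that well-behaved oblivious assignments must lose a factor of
$\Omega(\log\log\Delta)$.

For {\capa} with mean power in general metrics, Halld\'orsson and Mitra
\cite{HM11} obtained the ratio $O(\log n+\log\log\Delta)$, and a constant
ratio for bidirectional links. Halld\'orsson, Holzer, Mitra and Wattenhofer
\cite{HHMW13} improved the former to $O(\log\log\Delta)$. Theirs is the closest
work to ours, and the simplest earlier route to the theorem that we know. They
first partition a feasible set into better separated sets, and split each of
these three ways by length and affectance. They then combine a version of the
counting lemma of \cite{H10} with an estimate for links of nearly equal
length. Lemmas~\ref{lem:half}, \ref{lem:band} and~\ref{lem:bands} replace all
of these steps.

Better ratios are known with other powers. Kesselheim \cite{K11,K12}
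approximates {\capa} within a constant, by constructing powers tailored to the
selected links and proving them feasible. For scheduling and weighted capacity
in fading metrics of dimension $m$, Halld\'orsson and Tonoyan develop a theory
of conflict graphs. It gives $O(\log^*\Delta)$ with general powers \cite{HT15a}
and $O(\log\log\Delta)$ with powers $\ell^{\tau\alpha}$, where
$m/\alpha<\tau<1$ \cite{HT15b}. This range includes mean power only when
$\alpha>2m$.

Several of our ingredients come from these papers. The greedy algorithm is
that of \cite{HM11}, and its analysis by double counting follows
\cite{K11,HHMW13}. Comparing with a constant fraction of the optimum follows
\cite{HM11,K12}. The reductions from scheduling and weighted capacity are
standard. Using the nearest link as a stand-in appears in \cite{HM11,HHMW13},
among other places. Lemma~\ref{lem:half} combines the cancellation of powers
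in a product of two affectances \cite{H10} with an averaging argument similar
to \cite[Lemma~2]{HM11}; in matrix terms it is the familiar geometric
symmetrization (see \cite{S86}). Doubly exponential lengths already arise in
the counting lemma of \cite{H10}. The step that we have not seen elsewhere is
to use them as class boundaries and to apply the nearest-link comparison to an
entire class.

\section{Notation and Preliminaries}
\label{sec:notation}

The input is a set $L$ of $n$ links in a metric space with distance $d$. A
link $v$ has a sender $s_v$, a receiver $r_v$ and a length
$\ell_v=d(s_v,r_v)>0$. We write $d_{wv}=d(s_w,r_v)$ and
$\Delta=\max_{v,w}\ell_v/\ell_w$. Fix $\alpha,\beta>0$ and a noise level
$N\ge0$. Hidden constants depend only on $\alpha$ and $\beta$, and logarithmic
factors in $O$-notation are taken to be at least $1$. We write $\lg$ for
$\log_2$. Running times count arithmetic operations on real numbers.

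Given powers $P_v>0$, the \emph{affectance} of a link $w$ on a different link
$v$ is
\[
 a^P_w(v)=\frac{P_w}{P_v}\left(\frac{\ell_v}{d_{wv}}\right)^{\alpha},
\]
which is infinite if $d_{wv}=0$. A set $S$ is \emph{feasible under $P$} if each
of its links has an SINR of at least $\beta$, that is,
\begin{equation}
 \frac{N\ell_v^\alpha}{P_v}+\sum_{w\in S\setminus\{v\}}a^P_w(v)\le\frac1\beta
 \qquad\text{for all } v\in S.
 \label{eq:sinr}
\end{equation}
It is \emph{feasible} if this holds for some $P$. Subsets of feasible sets are
feasible.

\emph{Mean power} is the assignment $P_v=c\,\ell_v^{\alpha/2}$. We fix the
common factor $c>0$ large enough that the noise term in (\ref{eq:sinr}) is at
most $1/(2\beta)$ for every link in $L$. For mean power we drop the superscript,
and we define a truncated and a symmetric version of affectance:
\[
 a_w(v)=\left(\frac{\sqrt{\ell_v\ell_w}}{d_{wv}}\right)^{\alpha},\qquad
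 \ha_w(v)=\min\{1,\,2\beta\,a_w(v)\},\qquad
 b(v,w)=\ha_w(v)+\ha_v(w).
\]
A set $S$ is feasible under mean power if
$\sum_{w\in S\setminus\{v\}}\ha_w(v)<1$ for all $v\in S$. Indeed, no term is
then truncated, so the sum in (\ref{eq:sinr}) is less than $1/(2\beta)$.

For distinct links $u$ and $w$, let
\[
 g(u,w)=\left(\frac{\ell_u\ell_w}{d_{uw}\,d_{wu}}\right)^{\alpha/2}.
\]
Call a set $T$ \emph{sparse} if $\sum_{w\in T\setminus\{u\}}g(u,w)\le2/\beta$
for all $u\in T$. This property does not mention powers, and it passes to
subsets. The next lemma is the only place where the powers of an optimal
solution appear.

\begin{lemma}
Every feasible set $S$ has a sparse subset $T$ with $|T|\ge|S|/2$.
\label{lem:half}
\end{lemma}

\begin{proof}
Let $S$ be feasible under $P$. The powers cancel in the product
$a^P_u(w)\,a^P_w(u)$, so
\[
 g(u,w)=\sqrt{a^P_u(w)\,a^P_w(u)}\le\tfrac12\bigl(a^P_u(w)+a^P_w(u)\bigr).
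\]
By (\ref{eq:sinr}), the sum of $g(u,w)$ over all ordered pairs of distinct
links in $S$ is at most $|S|/\beta$. Hence at most half of the links $u\in S$
have $\sum_{w\in S\setminus\{u\}}g(u,w)>2/\beta$. Delete them.
\end{proof}

\section{Approximations Using Mean Power}

In Sec.~\ref{sec:greedy} we reduce all three problems to one inequality. We
prove that inequality in Sec.~\ref{sec:uni}, which completes the proof of the
main theorem. The last two subsections are supplements: Sec.~\ref{sec:bi}
treats bidirectional links, and Sec.~\ref{sec:construction} explains why
Lemma~\ref{lem:half} discards links.

\subsection{Approximation Via Greedy Selection}
\label{sec:greedy}

For a set $T$ and a link $v$, let
$T_v=\{w\in T\setminus\{v\}:\ell_w\ge\ell_v\}$. We use the following variant of
weighted inductive independence (cf.~\cite{HHMW13}).

\begin{definition}
A linkset $L$ is \emph{$K$-inductive} if $\sum_{w\in T_v}b(v,w)\le K$ for every
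sparse set $T\subseteq L$ and every link $v\in L$.
\label{def:inductive}
\end{definition}

The algorithm {\greedy} of \cite{HM11} has two steps.
\begin{enumerate}
\item Start with $R=\emptyset$ and scan the links in order of non-decreasing
 length. Add the current link $w$ to $R$ if $\sum_{v\in R}b(v,w)<1/2$.
\item Output $X=\{v\in R:\sum_{w\in R\setminus\{v\}}\ha_w(v)<1\}$.
\end{enumerate}
By the criterion in Sec.~\ref{sec:notation}, $X$ is feasible under mean power.

\begin{proposition}
Let $\rho=8K+4$. On $K$-inductive linksets, deterministic polynomial-time
algorithms using mean power approximate {\capa} within $\rho$, and {\sched}
and {\wcapa} within $\rho(1+\ln n)$.
\label{prop:greedy}
\end{proposition}

\begin{proof}
\emph{Capacity.} Let $S\subseteq L$ be feasible, and take $T\subseteq S$ from
Lemma~\ref{lem:half}. Each $w\in T\setminus R$ was rejected because of links
in $R$ that are no longer than $w$. Therefore
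\[
 \tfrac12\,|T\setminus R|\le\sum_{v\in R}\sum_{w\in T_v}b(v,w)\le K|R|,
\]
and $|T|\le(2K+1)|R|$. Each insertion into $R$ raises the sum of $\ha_w(v)$ over
ordered pairs in $R$ by less than $1/2$. That sum ends at no more than
$|R|/2$, so Step~2 drops at most half of $R$. Altogether,
$|S|\le2|T|\le(4K+2)|R|\le\rho|X|$.

Subsets of $L$ are also $K$-inductive, so {\greedy} has this guarantee on each
of them.

\emph{Scheduling.} Run {\greedy} repeatedly on the unscheduled links, giving
each output its own slot. If the optimum has $k$ slots, then one of them
contains at least a $1/k$ fraction of the unscheduled links. Each round thus
schedules at least a $1/(\rho k)$ fraction. At most $ne^{-j/(\rho k)}$ links
remain after $j$ rounds, so there are at most $1+\rho k\ln n$ rounds.

\emph{Weighted capacity.} For each weight $\omega$ in the input, run {\greedy}
on the links of weight at least $\omega$. Return the heaviest output, and let
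$W$ be its weight. Let $\omega_1\ge\omega_2\ge\cdots$ be the weights in an
optimal solution. The run for $\omega_j$ outputs at least $j/\rho$ links, so
$W\ge j\omega_j/\rho$. Hence
$\sum_j\omega_j\le\rho W\sum_{j\le n}1/j\le\rho W(1+\ln n)$.
\end{proof}

\subsection{Unidirectional Scheduling}
\label{sec:uni}

We first bound the contribution of a single band. Let
$C=2+5^\alpha(8+4/\beta)$.

\begin{lemma}
Let $Q$ be a sparse set, $v\notin Q$ a link, and $t>0$. Suppose that every
$w\in Q$ satisfies $\ell_w\ge t$ and $\sqrt{\ell_v\ell_w}\le2t$. Then
$\sum_{w\in Q}b(v,w)\le C$.
\label{lem:band}
\end{lemma}

\begin{proof}
Assume $Q\ne\emptyset$, and let $u\in Q$ be a link whose sender is nearest to
$r_v$. Consider any other $w\in Q$, and put $x=d_{wv}/t$. Then
$d(s_u,s_w)\le d_{uv}+d_{wv}\le2xt$. Both links have length at least $t$, so
\[
 d_{uw}\le 2xt+\ell_w\le(1+2x)\,\ell_w,\qquad
 d_{wu}\le 2xt+\ell_u\le(1+2x)\,\ell_u .
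\]
These bounds and the hypothesis $\sqrt{\ell_v\ell_w}\le2t$ give, respectively,
\begin{equation}
 g(u,w)\ge(1+2x)^{-\alpha}\qquad\text{and}\qquad a_w(v)\le(2/x)^\alpha .
 \label{eq:compare}
\end{equation}
Since $\min\{1,2/x\}\le5/(1+2x)$, it follows that
\[
 \ha_w(v)\le(1+2\beta)\min\{1,a_w(v)\}\le(1+2\beta)\,5^\alpha\,g(u,w).
\]
We sum over $w$, using that $Q$ is sparse, and add $\ha_u(v)\le1$:
\[
 \sum_{w\in Q}\ha_w(v)\le1+(1+2\beta)\,5^\alpha\cdot\frac2\beta=\frac C2 .
\]
Finally, swap the sender and receiver of every link. This preserves lengths
and $g$, and hence the hypotheses, while it exchanges $\ha_w(v)$ with
$\ha_v(w)$. So $\sum_{w\in Q}\ha_v(w)\le C/2$ as well.
\end{proof}

It remains to count the bands.

\begin{lemma}
Every linkset in a metric space is $K$-inductive for $K=C\lg\lg(4\Delta)$.
\label{lem:bands}
\end{lemma}

\begin{proof}
Let $T$ be sparse and let $v$ be a link. Put $t_i=4^{2^i-1}\ell_v$ for
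$i\ge0$, so that $t_0=\ell_v$ and $\sqrt{\ell_v\,t_{i+1}}=2t_i$. The bands
$Q_i=\{w\in T_v:t_i\le\ell_w<t_{i+1}\}$ partition $T_v$, and
Lemma~\ref{lem:band} applies to $Q_i$ with $t=t_i$. If $Q_i$ is non-empty, then
$4^{2^i-1}\le\Delta$, which means that $i+1\le\lg\lg(4\Delta)$.
\end{proof}

Inserting this value of $K$ into Proposition~\ref{prop:greedy} proves the main
theorem.

\begin{theorem}
Fix $\alpha,\beta>0$. In every metric space, and in particular in fading
metrics, {\sched} and {\wcapa} are
$O(\log n\cdot\log\log\Delta)$-approximable and {\capa} is
$O(\log\log\Delta)$-approximable. The algorithms are deterministic, run in
polynomial time and use mean power, scaled to overcome the noise. The ratios
are relative to optima with arbitrary powers.
\label{thm:main}
\end{theorem}

\subsection{Bidirectional Scheduling}
\label{sec:bi}

In the bidirectional model of \cite{FKRV09}, $d_{vw}=d_{wv}$ is redefined as the
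least distance from an endpoint of $v$ to an endpoint of $w$.
Lemma~\ref{lem:half} and Proposition~\ref{prop:greedy} use no geometry, so they
remain valid. Now a single band suffices.

\begin{lemma}
In the bidirectional model, every linkset in a metric space is $C$-inductive.
\end{lemma}

\begin{proof}
Let $T$ be sparse, let $v$ be a link with $T_v\neq\emptyset$, and let $u\in T_v$
minimize $d_{uv}$. For any other $w\in T_v$, put $t=\sqrt{\ell_v\ell_w}$ and
$x=d_{wv}/t$. Then $\ell_v\le t\le\sqrt{\ell_u\ell_w}$, so
\[
 d_{uw}\le d_{uv}+\ell_v+d_{vw}\le(1+2x)\,t\le(1+2x)\sqrt{\ell_u\ell_w}.
\]
Also $a_w(v)=x^{-\alpha}$. Thus (\ref{eq:compare}) holds, and as before it gives
$\sum_{w\in T_v}\ha_w(v)\le C/2$. In this model $b(v,w)=2\ha_w(v)$.
\end{proof}

Proposition~\ref{prop:greedy} now yields the bidirectional bounds of
\cite{H10,HM11}.

\begin{theorem}
Fix $\alpha,\beta>0$. For bidirectional links in any metric space, {\sched}
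and {\wcapa} are $O(\log n)$-approximable and {\capa} is $O(1)$-approximable,
using mean power scaled to overcome the noise.
\end{theorem}

\subsection{Construction}
\label{sec:construction}

We return to unidirectional links. In general metrics, Lemma~\ref{lem:bands}
would be false if ``sparse'' were replaced by ``feasible'' in
Definition~\ref{def:inductive}. Logarithmic gaps of this kind were noted in
\cite{HM11,K11}. We include an example because Theorem~3 in the arXiv version
of \cite{HHMW13} is stated for entire feasible sets. In general metrics one has
to pass to a subset, which costs only a constant factor for capacity.

\begin{observation}
For every $m\ge 2$, some tree metric contains a feasible set $S$ of $m$ links
of length $1$ and a link $v$ of length $1/2$ such that
$\sum_{w\in S}b(v,w)=\Omega(\log m)$.
\end{observation}

\begin{proof}
Join $m+1$ rays at the point $r_v$, and place $s_v$ on the last ray at
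distance $1/2$. On ray $i\le m$, place $r_i$ at distance $(4\beta i)^{1/\alpha}$
from $r_v$, and $s_i$ one unit further out. Then
$d_{ji}^\alpha\ge4\beta\max\{i,j\}$ for $i\ne j$. With powers
$P_i=\lambda/\sqrt i$,
\[
 \sum_{j\ne i}a^P_j(i)\le\frac1{4\beta}
 \Bigl(\sum_{j<i}\frac1{\sqrt{ij}}+\sum_{j>i}\frac{\sqrt i}{j^{3/2}}\Bigr)
 <\frac{2+2}{4\beta}=\frac1\beta .
\]
So $S=\{1,\dots,m\}$ is feasible under $P$ when $\lambda$ is large. On the other
hand, $d_{iv}=(4\beta i)^{1/\alpha}+1$ gives $\ha_i(v)=\Omega(1/i)$.
\end{proof}

\section{Conclusions}

In this proof each factor of the ratio has a single source. The factor
$\log\log\Delta$ counts the squarings needed to span the link lengths. The
factor $\log n$ comes from two generic reductions to unweighted capacity. It
would be interesting to know whether wide bands also shorten the analysis of
the sharper bounds that other power assignments attain in fading metrics
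\cite{HT15a,HT15b}.

\end{document}
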